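# A Short Proof of the Facet Description of the *all_different* Predicate

Claude

*Autonomous unpublished manuscript*

The "*all_different*" predicate is considered for $n$ variables that share a finite domain of more than $n$ real numbers. Williams and Yan described the facets of the convex hull of its solutions by lower and upper bounds on sums of variables. A short proof of their theorem is given. The unused values are assigned to one extra index, which merges the two families of bounds. One exchange of values then shows that no facet is missing, and a look at the smallest and largest values shows that every bound is a facet. Only general textbook facts about polytopes are assumed.

(*Constraint Satisfaction; all_different Predicate; Facets; Convex Hull; Permutohedron*)

## 1. Introduction

Constraint Satisfaction models state their requirements by predicates. To use a predicate in Integer Programming, one replaces it by linear inequalities, and the tightest replacement consists of the facets of the convex hull of its solutions. Here the predicate is *all_different*:

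$$x_i\in A \quad (i=1,\dots,n),\qquad x_i\ne x_j\quad (i\ne j).$$

Let $A=\{0,1,\dots,k\}$ with $k\ge n$. Theorem 3 of Williams and Yan (2001) states that the facets are exactly

$$\frac{h(h-1)}2\ \le\ \sum_{i\in H}x_i\ \le\ \frac{h(2k-h+1)}2,$$

where $H$ runs over the nonempty subsets of $\{1,\dots,n\}$ and $h=|H|$. There are two assertions: the list is complete, and each of its members defines a facet.

The linear description is also given by Hooker (2000). The polytope had been studied earlier as the *polytope of arrangements*; see Emelichev et al. (1984) and, for irredundant systems, Emets' et al. (2003). When $k=n-1$ it is the permutohedron, whose inequalities go back to Rado (1952). Magos et al. (2012) extend the description to systems of predicates with the "inclusion property". Di Summa (2015) gives a short proof of that extension, together with total dual integrality.

This paper contributes a proof, not a new theorem. Both assertions follow from two lemmas of a few lines each, for any domain of more than $n$ real numbers. Section 2 compares the argument with earlier ones and credits the ideas it borrows. Section 3 gives the proof and does not depend on Section 2.

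## 2. Different Proofs of the Description

### 2.1. The Proof of Williams and Yan

The original proof establishes a rearrangement inequality by induction, lists affinely independent points on each proposed facet, and then argues that the coefficients of a facet must be equal. The last step has a gap. Their Lemma 1 asserts that sorting *strictly* lowers a scalar product, which fails if the order is already optimal. Their Lemma 3 applies it to a point on a facet, and such a point is already optimal. We keep their idea of rearranging values, but use none of their lemmas.

### 2.2. Majorization and the Greedy Algorithm

Completeness can be derived from Rado's theorem, or from its companions on doubly stochastic matrices (see Nathanson 2021), followed by a projection. It also follows from the greedy algorithm of Edmonds (1970). There one sorts the objective, constructs a primal and a dual solution, and checks that their values agree. On either route, a further argument is needed to show that each inequality is a facet.

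### 2.3. Arguments by Faces

The closest work argues directly with faces. Lovász (1979) proved the matching polytope theorem by showing that all optimal solutions for a given objective satisfy one listed inequality with equality. Buchstaber and Panov (2015) argue similarly for Minkowski sums of simplices, which include the regular permutohedron. Our Lemma 1 applies this method, using the interchange that underlies the rearrangement inequality (Hardy et al. 1934).

Two other ingredients have precedents. The faces of the permutohedron correspond to ordered partitions (Ziegler 1995, Example 0.10), and our sets $F_I$ are the analogues of partitions into two blocks. Merging lower and upper bounds by means of an extra element is familiar from generalized polymatroids (Fujishige 1984).

The saving comes from how little of this is needed. We look only at the largest coefficient of an objective, so we never have to find its optimum. We recognize facets by comparing the listed faces with one another, so we never compute their dimensions. The proof uses no induction, duality, lifted formulation or affinely independent points, and it treats the lower and upper bounds together.

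## 3. The Convex Hull of the "*all_different*" Predicate

Let $k\ge n\ge1$, and let $A$ consist of real numbers $a_0<a_1<\dots<a_k$. Let $S$ be the set of points of $A^n$ with distinct coordinates. For each nonempty $H\subseteq\{1,\dots,n\}$, with $h=|H|$, consider

$$\sum_{i\in H}x_i\ \ge\ a_0+\dots+a_{h-1},\tag{1}$$

$$\sum_{i\in H}x_i\ \le\ a_{k-h+1}+\dots+a_k.\tag{2}$$

Both hold on $S$. Equality holds in (1) exactly when the variables in $H$ take the $h$ smallest values, and in (2) exactly when they take the $h$ largest. For $a_j=j$ these are the inequalities of Section 1.

We use two facts that hold for all polytopes (Schrijver 1986, Chapter 8).

**(a)** The facets of a polytope are its inclusion-maximal proper faces.

**(b)** A full-dimensional polytope is the solution set of its facet defining inequalities, and each of these is unique up to a positive multiple.

A face of $conv(S)$ is the convex hull of the points of $S$ on it, so faces can be compared by comparing those points.

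Put $N=\{0,1,\dots,n\}$. At a point $x\in S$, say that index $i\ge1$ *holds* the value $x_i$, and that index $0$ holds all the unused values of $A$. Each value has exactly one holder. Since $k\ge n$, each index holds at least one value. In what follows, $I$ and $J$ denote nonempty proper subsets of $N$. Define

$$F_I=\{x\in S:\ \text{every value held in } I \text{ is smaller than every value held outside } I\}.$$

If $0\notin I$, then $F_I$ is the set of points of $S$ where (1) is tight for $H=I$. If $0\in I$, it is the set where (2) is tight for $H=N\setminus I$. Thus the inequalities (1) and (2) correspond one-to-one to the sets $I$.

**EXAMPLE 1.** For $n=2$ and $A=\{0,\dots,k\}$ with $k\ge2$, the correspondence is as follows.

| $I$ | Inequality | $I$ | Inequality |
|---|---|---|---|
| $\{1\}$ | $x_1\ge0$ | $\{0,2\}$ | $x_1\le k$ |
| $\{2\}$ | $x_2\ge0$ | $\{0,1\}$ | $x_2\le k$ |
| $\{1,2\}$ | $x_1+x_2\ge1$ | $\{0\}$ | $x_1+x_2\le2k-1$ |

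**LEMMA 1.** *For each nonzero $c\in\mathbb R^n$ there is an $I$ such that all minimizers of $c\cdot x$ over $S$ lie in $F_I$.*

**PROOF.** Put $c_0=0$, and let $I$ be the set of $i\in N$ for which $c_i$ is largest. Since $c\ne0$, we have $I\ne N$. If $x\in S\setminus F_I$, then some $i\in I$ holds a value $u$ and some $j\notin I$ holds a value $v<u$. Exchanging these two values gives another point of $S$ and lowers $c\cdot x$ by

$$(c_i-c_j)(u-v)>0.$$

(Because $c_0=0$, this formula also holds when $i$ or $j$ is $0$.) So $x$ is not a minimizer. ∎

**LEMMA 2.** *If $F_I\subseteq F_J$, then $I=J$.*

**PROOF.** List $N$ in any order in which the members of $I$ come first. Deal out the values in increasing order along the list, giving $k+1-n$ of them to index $0$ and one to every other index. The resulting point lies in $F_I$, hence in $F_J$. So the first index, which holds $a_0$, is in $J$, and the last, which holds $a_k$, is not. Any member of $I$ can be listed first, and any non-member last. Hence $I\subseteq J$ and $N\setminus I\subseteq N\setminus J$. ∎

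The two lemmas give the main result.

**THEOREM 1.** *Let $k\ge n\ge1$ and $a_0<\dots<a_k$. Then $conv(S)$ has dimension $n$ and is the solution set of (1) and (2). These $2^{n+1}-2$ inequalities define distinct facets, and there are no other facets.*

**PROOF.** No $F_I$ equals $S$, since by Lemma 2 it does not contain $F_{N\setminus I}$. By Lemma 1, therefore, no nonzero linear function is constant on $S$. So $conv(S)$ has dimension $n$.

The inequalities (1) and (2) define the proper faces $conv(F_I)$. By Lemma 1, every proper face lies in one of these. By Lemma 2, they are distinct and none lies in another. They are thus exactly the maximal proper faces. Now (a) and (b) give the theorem. ∎

Taking $a_j=j$ gives Theorem 3 of Williams and Yan (2001). The case with as many values as variables also follows.

**COROLLARY 1.** *Let $n\ge2$ and $k=n-1$, with $S$ defined as before. Then the affine hull of $S$ is the hyperplane $\sum_i x_i=\sum_j a_j$, and the facets of $conv(S)$ are given by (1) for the nonempty proper subsets $H$ of $\{1,\dots,n\}$.*

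**PROOF.** The hyperplane contains $S$. Dropping $x_n$ maps it affinely and bijectively onto $\mathbb R^{n-1}$, and maps $S$ onto the solution set for $n-1$ variables with the same domain. Apply Theorem 1 to that set. On the hyperplane, (2) for $H\subseteq\{1,\dots,n-1\}$ is equivalent to (1) for $\{1,\dots,n\}\setminus H$. ∎

In particular, the equation that Theorem 1 of Williams and Yan calls the only facet in this case is the equation of the affine hull.

## 4. Conclusion and Further Work

For one *all_different* predicate whose variables share a domain of more than $n$ values, the facet description reduces to two observations. An exchange places every proper face inside a listed face, and the holders of the two extreme values show that no listed face lies inside another. The argument does not give total dual integrality, and it does not treat variables with different domains or systems of several predicates. It would be interesting to know whether it can be adapted to the systems of Magos et al. (2012).
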